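# One Spare Treatment Level Identifies Cross-World Factor Models with Unknown Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment with $K$ treatment levels reveals the marginal distributions of the potential outcomes, but most counterfactual quantities depend on their joint distribution. Cross-world factor models recover it when the factor-sharing structure is specified and each factor has the same loading wherever it appears. We show that the loadings can instead be learned from the marginals. For any $J$ independent factors with exponential moments and distinct asymmetric shapes, and for almost every loading matrix, the marginals identify the loadings, the factor distributions, and the joint distribution if and only if $K\ge J+1$. This is an identification theorem for independent component analysis in which no two coordinates are ever observed together. We then classify all factor-sharing structures by two graphical conditions, which separate unique identification, finite ambiguity, and non-identification. Every saturated model falls in the last case. Finally, we identify the sharing structure and the number of factors, and give a nonparametric estimator that attains the root-$N$ rate for the loadings and for every joint moment of the potential outcomes.

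## 1 Introduction

Let $Y_x$ be the potential outcome under treatment level $x\in\{0,\dots,K-1\}$. The variance of an individual effect and the probability that a treatment is best are both computed from expectations

$$\mathbb E[g(Y_0,\dots,Y_{K-1})].\tag{1}$$

Each subject receives one treatment, so randomization does not determine (1).

Several kinds of assumption close this gap. They include rank preservation (Heckman et al., 1997), independence of the baseline outcome and the effect (Post & van den Heuvel, 2025), support restrictions (Koch & Imai, 2026), and restrictions exploiting covariate heterogeneity (Braun et al., 2026). Carneiro et al. (2003) use a factor model together with auxiliary measurements.

Our starting point is the cross-world factor model of Anonymous (2027),

$$\boldsymbol Y=\boldsymbol\mu+B\boldsymbol U,\tag{2}$$

with $J$ independent factors and no auxiliary measurements. That paper identifies (1) when $B$ has full column rank, its zeros are specified, and the nonzero entries of each column are equal. These conditions fix $B$ up to the scale of the factors, and the conclusions can depend sharply on them. In that paper's application, setting one loading ratio to $0.95$, $1$, or $1.05$ makes each of three treatments in turn the most likely to be best. We therefore ask whether the marginals can determine $B$ itself.

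Existing results on unknown loadings use joint observations. Independent component analysis (ICA) starts from the joint distribution of $\boldsymbol Y$ (Comon, 1994; Eriksson & Koivunen, 2004). The rank and matching criteria of factor analysis start from its covariance matrix (Anderson & Rubin, 1956; Sturma et al., 2025). The closest work is that of Sturma et al. (2023), who recover a joint distribution from unpaired domains by running ICA in each domain and matching the factors by shape; see also Timilsina et al. (2024). They need each domain to have at least as many jointly observed coordinates as factors. For a scalar outcome, this permits one factor per treatment level. We adopt their condition on shapes and remove this restriction.

Another line of work studies a single linear form. Marcinkiewicz (1939) treats identically distributed summands. Balabdaoui et al. (2025) treat summands with different known distributions and obtain identification in special cases. In our problem, both the coefficients and the distributions are unknown.

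Our contributions are as follows.

- We prove that $J+1$ scalar marginals identify a model with $J$ factors for almost every loading matrix, and that $J$ marginals do not (Corollary 1).
- We determine exactly which sharing structures are identified when the loadings are unknown (Theorems 1 and 2).
- We identify the sharing structure and the number of factors when these are also unknown (Theorem 3).
- We estimate the loadings and all joint moments at the root-$N$ rate without a parametric family (Theorem 4).

## 2 Illustrative Examples with Four Treatment Levels

Anonymous (2027) considers three structures with $J=K=3$. To each we add a fourth level at which all three factors act:

$$Y_3=b_{30}U_0+b_{31}U_1+b_{32}U_2.$$

We omit intercepts. The identification claims below hold under the assumptions of Section 4, for almost all loadings.

**Example 1 (Separate factors).** Let

$$Y_0=b_{00}U_0,\qquad Y_1=b_{11}U_1,\qquad Y_2=b_{22}U_2.$$

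The first three levels reveal the factor distributions, so this is the unlinked regression problem of Balabdaoui et al. (2025). The joint distribution is identified.

**Example 2 (A common baseline).** After a change of units, the model is

$$Y_0=U_0,\qquad Y_1=aU_0+U_1,\qquad Y_2=bU_0+U_2,\qquad Y_3=cU_0+U_1+U_2.$$

Let $\eta_j$ be the log characteristic function of $U_j$. Exchange $a$ and $b$, add $\eta_0(at)-\eta_0(bt)$ to $\eta_1(t)$, and subtract the same function from $\eta_2(t)$. Whenever this produces probability distributions, we obtain a second model with the same marginals. Only finitely many joint distributions are compatible with the marginals.

**Example 3 (Overlapping factors).** Let

$$Y_0=b_{00}U_0,\qquad Y_1=b_{10}U_0+b_{11}U_1,\qquad Y_2=b_{21}U_1+b_{22}U_2.$$

These three levels alone never identify their joint distribution. Once the fourth level is added, the whole model is identified.

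## 3 Cross-World Factor Models with Unknown Loadings

We suppress covariates; the identification results apply conditionally on any fixed covariate value.

**Sharing structures.** A structure $M$ consists of nonempty sets $A_0,\dots,A_{J-1}$ of treatment levels. Its *arrows* form the set $E=\{(x,j):x\in A_j\}$. We write $\mathbb R^E$ for the $K\times J$ matrices that vanish outside $E$. A *model on $M$* is a representation (2) with $B\in\mathbb R^E$ and mutually independent factors.

We assume that every level shares a factor with another level. A level that does not is independent of the rest in every model on $M$, and can be set aside.

**Definition 1 (Rival).** A *rival* of (2) is a model $\boldsymbol Y'=\boldsymbol\mu'+C\boldsymbol U'$, with finitely many independent real factors, such that $Y'_x\overset d=Y_x$ for every $x$. Two models are *equivalent* if they differ only by a permutation of the factors and invertible affine changes of individual factors.

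Equivalent models give the same value to every query (1). We place no condition on a rival's factor distributions, and its loadings need not be generic.

**Definition 2 (Surplus).** For a set $S$ of factors, let $A(S)=\bigcup_{j\in S}A_j$. The structure has *surplus* if $|A(S)|\ge |S|+1$ for every nonempty $S$.

Call a factor *narrow* if $|A_j|=2$ and *wide* if $|A_j|\ge3$. The *narrow graph* has the levels as vertices and one edge $A_j$ for each narrow factor. Under surplus it is a forest, since a cycle has as many edges as vertices. Write $x\sim x'$ if the two levels are joined in this forest by a path of even length, possibly zero.

**Definition 3 (Twist).** A *twist* is a bijection $\tau:A_k\to A_j$, where $k$ and $j$ are wide and possibly equal, such that $\tau(x)\sim x$ for all $x$ and $\tau(x)\ne x$ for some $x$.

There is no twist if the narrow sets $A_j$ are pairwise disjoint, and in particular if every factor enters at least three levels. Examples 1–3 all have surplus. Only Example 2 has a twist, which exchanges levels 1 and 2 within $A_0$.

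## 4 Identification of Counterfactual Queries

Anonymous (2027) shows that (2) is *saturated*, meaning that it can represent any structural causal model, exactly when $\operatorname{rank}B=K$. This forces $J\ge K$ and so rules out surplus.

**Theorem 1 (Non-identification).** *Suppose that $M$ lacks surplus. For all non-Gaussian factors and all $B\in\mathbb R^E$ with nonzero entries on $E$, some rival on $M$ has a different joint distribution. If the factors are normal inverse Gaussian (NIG), the rivals on $M$ have a continuum of joint distributions.*

For the positive results, we standardize the true factors to mean zero and variance one and impose two assumptions.

**Assumption 1 (Exponential moments).** There is $t>0$ with $\mathbb E\,e^{t|U_j|}<\infty$ for every $j$.

**Assumption 2 (Distinct shapes).** The $2J$ distributions of $\pm U_0,\dots,\pm U_{J-1}$ are distinct.

Assumption 2 is condition (C1) of Sturma et al. (2023). It holds, for instance, if the skewnesses are nonzero and differ in absolute value. Factors may be discrete, may belong to one parametric family, and may be distributed as sums of other factors.

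Our main result follows. In it, "almost every" refers to Lebesgue measure on $\mathbb R^E$. The exceptional set lies in a countable union of algebraic hypersurfaces that depends on the factor distributions.

**Theorem 2 (Identification with unknown loadings).** *Suppose that $M$ has surplus. Fix any factor distributions satisfying Assumptions 1 and 2.*

*(i) For almost every $B$, the rivals on $M$ form at most $|E|!$ equivalence classes.*

*(ii) If $M$ has no twist, then for almost every $B$, every rival on $M$ is equivalent to the true model. Thus the marginals identify the loadings and factor distributions up to equivalence, and identify every query (1).*

*(iii) If $M$ has a twist and the factors are NIG, then every $B$ in some nonempty open set has a rival on $M$ with a different joint distribution.*

Theorems 1 and 2 cover every structure:

| Structure | Joint distributions compatible with the marginals, for almost every $B$ |
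|---|---|
| No surplus | Always more than one; a continuum for NIG factors |
| Surplus and a twist | Finitely many; more than one on an open set for NIG factors |
| Surplus and no twist | Exactly one |

Taking every $A_j$ to contain all levels removes the need to specify a structure. In this case both of the remaining conditions are necessary.

**Corollary 1 (One spare level).** *Let $K\ge2$, and fix $J$ standardized factors satisfying Assumption 1. For almost every $B\in\mathbb R^{K\times J}$, the marginals identify the joint distribution among all models with at most $J$ independent factors if and only if $K\ge J+1$ and Assumption 2 holds.*

**Why one spare level suffices.** Let $B^{\circ n}$ be the entrywise $n$th power of $B$, and let $\boldsymbol\kappa_n$ collect the $n$th cumulants of the factors. The marginals reveal $B^{\circ n}\boldsymbol\kappa_n$ for every $n\ge2$. Such equations are classical for known $B$ (Székely & Rao, 2000). When $K=J$, the unknown $\boldsymbol\kappa_n$ absorbs all the equations of order $n$. When $K=J+1$, each order leaves one constraint on $B$.

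Counting constraints does not exclude distant or degenerate solutions. To exclude them, we treat the sequences $(b^n)_n$ as elements of a field. A transcendence-degree bound shows that the terms of the true model and of any rival are linear forms in a common polynomial ring. Unique factorization then matches the arrows of the two models.

**Unknown structure and number of factors.** The model with $K$ independent potential outcomes fits any marginals, so rivals with arbitrarily many factors must be restricted in some way. Let $\mathbf 1_x$ denote a coordinate vector. Call a model with loading matrix $C$ *nowhere saturated* if, for each level $x$, the vector $\mathbf 1_x$ lies outside the column space of $C^{\circ n}$ for infinitely many even $n$. This says that the other levels constrain the high-order cumulants of each level.

**Theorem 3 (Identification of the structure).** *Suppose that $M$ has surplus, its narrow sets are pairwise disjoint, and Assumptions 1 and 2 hold. For almost every $B$, the true model is nowhere saturated, and every nowhere saturated rival, on any structure, satisfies the following.*

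*(i) It has at least $|E|$ nonzero loadings.*

*(ii) If it has exactly $|E|$ nonzero loadings, it has at least $J$ factors.*

*(iii) If both bounds are attained, it is equivalent to the true model.*

Suppose that two models satisfy these hypotheses, have nonexceptional loadings, and have the same marginals. Applying the theorem to each shows that they are equivalent. Within this class, therefore, the marginals identify $J$ and $M$ as well.

## 5 Minimum Distance Estimation of Counterfactual Queries

Fix $M$ and a constant $R$. Let $\Theta$ consist of all $\theta=(\boldsymbol\mu,B,P_0,\dots,P_{J-1})$ such that:

- $B\in\mathbb R^E$, and the entries of $\boldsymbol\mu$ and $B$ are bounded by $R$ in absolute value;
- each factor distribution $P_j$ is standardized and satisfies $\int e^{|u|/R}\,dP_j(u)\le R$.

Suppose that each treatment group contains at least $N$ i.i.d. observations. Let $\widehat m_{x,n}$ be the $n$th sample moment in group $x$, and let $m_{x,n}(\theta)=\mathbb E_\theta Y_x^n$. Let $\widehat\theta$ be a measurable minimizer over $\Theta$ of

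$$\widehat D(\theta)=\sum_{x=0}^{K-1}\sum_{n\ge1}\frac{|m_{x,n}(\theta)-\widehat m_{x,n}|}{(n!)^2}.\tag{3}$$

**Theorem 4 (Estimation).** *Suppose that $M$ has surplus and no twist, and that Assumptions 1 and 2 hold. For almost every $B$, if the true parameter $\theta^0$ belongs to $\Theta$, then as $N\to\infty$:*

*(i) $\widehat B-B=O_{\mathbb P}(N^{-1/2})$, after a signed permutation of the columns.*

*(ii) $\mathbb E_{\widehat\theta}\,g(\boldsymbol Y)-\mathbb E\,g(\boldsymbol Y)=O_{\mathbb P}(N^{-1/2})$ for every polynomial $g$.*

*(iii) $\mathbb E_{\widehat\theta}\,g(\boldsymbol Y)\to\mathbb E\,g(\boldsymbol Y)$ in probability for every bounded measurable $g$ that is almost surely continuous at $\boldsymbol Y$.*

Part (ii) covers variances and covariances of individual effects. Part (iii) covers the probability that a treatment is best, provided that ties have probability zero.

## 6 Conclusion

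The loadings of a cross-world factor model can be learned from an experiment. The graphical requirements are that every set of factors reaches more levels than it has members, and that the structure has no twist. With unrestricted loadings, one level beyond the number of factors is necessary and sufficient.

The results have limits. Linearity and independence remain cross-world assumptions. Surplus excludes factors confined to one level, although Theorem 1 shows that this cannot be avoided when the loadings are free. Exactly equal loadings form a null set, so the identification theorem of Anonymous (2027) is not a special case of ours. The rates in Theorem 4 are pointwise, and we make no claim that (3) can be minimized efficiently.

## Appendix A: Proofs

We use Hall's marriage theorem and four other classical facts. Constants count as Gaussian. For the first three facts, see Marcinkiewicz (1939) and Kagan et al. (1973); for the last, see Lang (2002, Chapter VIII).

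- **Cramér.** If a sum of two independent variables is Gaussian, so is each summand.
- **Marcinkiewicz.** A characteristic function that is the exponential of a polynomial is Gaussian.
- **Darmois–Skitovich.** If two linear forms in independent variables are independent, every variable that appears in both is Gaussian.
- **Derivations.** If some real numbers are algebraically independent over a subfield $k_0\subset\mathbb R$, there is a derivation $\mathbb R\to\mathbb R$ that vanishes on $k_0$ and takes any prescribed values at those numbers.

Our use of logarithmic derivations together with transcendence degree is in the spirit of Ax (1971).

For an arrow $e=(x,j)$, we write $x(e)=x$, $j(e)=j$, and $b_e=b_{xj}$. We use the same notation for the set $E'=\{(x,k):c_{xk}\ne0\}$ of arrows of a rival. Sections A.1–A.4 assume Assumptions 1 and 2.

### A.1 Generic loadings

Let $\mathcal S$ be the ring of real sequences indexed by even $n\ge2$, where sequences that eventually agree are identified. For real $\lambda$, let $[\lambda]=(\lambda^n)_n$, so that $[\lambda]=[|\lambda|]$. We apply the brackets to matrices entrywise.

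A nontrivial real linear combination of sequences $[\lambda]$ with distinct $\lambda>0$ is eventually nonzero, because the largest base dominates. These sequences are therefore linearly independent, and the quotients of their combinations form a field $F\subset\mathcal S$. Thus $\mathcal S$ is a vector space over $F$.

The sequence of even cumulants of $U_j$ is nonzero in $\mathcal S$. Otherwise, the difference of two independent copies of $U_j$ would have only finitely many nonzero cumulants. Its characteristic function, being analytic, would be the exponential of a polynomial. By Marcinkiewicz and Cramér, $U_j$ would be Gaussian, contrary to Assumption 2.

Since $F$ is infinite, we can fix an $F$-linear map $\Phi:\mathcal S\to F$ with

$$u_j:=\Phi\big((\kappa_n(U_j))_n\big)\ne0\quad\text{for every }j.$$

The elements $u_j$ involve finitely many bases $\lambda$. Let $k_0$ be the field of real numbers that are algebraic over the field generated by these bases and all the cumulants $\kappa_n(U_j)$. It is countable, and it is chosen before $B$.

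Call $B$ *generic* if the numbers $b_e$, $e\in E$, are algebraically independent over $k_0$. This excludes countably many hypersurfaces. From here through Section A.4, $B$ is generic.

View the multiplicative group $(0,\infty)$ as a vector space over $\mathbb Q$, with subspace $G_0=k_0\cap(0,\infty)$. Let $F_0\subset F$ be the field generated by the real constants and the $[\lambda]$ with $\lambda\in G_0$. It contains every $u_j$.

The numbers $|b_e|$ are linearly independent modulo $G_0$, so distinct monomials in them lie in distinct cosets of $G_0$. It follows that **the elements $[b_e]$ are algebraically independent over $F_0$.**

Now take a rival and delete its zero columns, leaving $J'$ factors. The moment generating function of $Y'_x$ is a product of positive terms and is finite near zero. Hence every remaining factor has an exponential moment. We center all variables, so that their distributions are determined by their cumulants of order at least two.

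In each column of $C$, choose a *reference arrow*, and rescale the factor so that its loading there is one. Equality of the marginals gives

$$B^{\circ n}\boldsymbol\kappa_n=C^{\circ n}\boldsymbol\kappa'_n\qquad(n\ge2).\tag{4}$$

Applying $\Phi$, we obtain a vector $v\in F^{J'}$ with

$$[B]u=[C]v.\tag{5}$$

### A.2 Counting the arrows of a rival

Let $h^{(1)},\dots,h^{(d)}$ be a basis of the left kernel of $[C]$ over $F$. With new indeterminates $t_l$, set $h=\sum_l t_lh^{(l)}$ and $H=\{x:h_x\ne0\}$.

Let $E_H$ and $E'_H$ be the arrows of the two models that enter levels in $H$. Let $J_H$ be the number of rival factors that enter $H$, and let $r$ be the rank of the rows of $[C]$ indexed by $H$. Then $r\le J_H$. Every left kernel vector is supported in $H$, so $d=|H|-r$.

For $e\in E_H$ and $f\in E'_H$, define

$$p_e=h_{x(e)}[b_e]u_{j(e)},\qquad q_f=h_{x(f)}[c_f]v_{j(f)}.$$

Each $p_e$ is nonzero. Since $h^\top[C]=0$, the $q_f$ sum to zero over the arrows of each rival factor. By (5), also $\sum_ep_e=0$.

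Let $\chi:(0,\infty)\to\mathbb Q$ be a homomorphism that vanishes on $G_0$. The rule $[\lambda]\mapsto\chi(\lambda)[\lambda]$ extends to a derivation $\partial$ of $F$ that vanishes on $F_0$. Apply $\partial$ to (5) and multiply by $h^\top$. The term $h^\top[C]\,\partial v$ is zero, so

$$\sum_e\chi(|b_e|)\,p_e=\sum_f\chi(|c_f|)\,q_f.\tag{6}$$

For each $e\in E$, choose such a homomorphism $\chi_e$ that equals one at $|b_e|$ and zero at the other $|b_{e'}|$. Put $a_{fe}=\chi_e(|c_f|)$ and $a_f=(a_{fe})_e\in\mathbb Q^E$. Reference arrows have $a_f=0$. Equation (6) becomes

$$p_e=\sum_fa_{fe}\,q_f.\tag{7}$$

Call the rival *tight* if $H$ contains every level and $|E'|=|E|$.

**Lemma 1.** *Every rival satisfies $|E_H|+(J_H-r)\le|E'_H|$. If the rival is tight, the following also hold.*

*(a) Its structure has surplus.*

*(b) The $p_e$ and the $q_f$ span the same space $V$ over $\mathbb Q$. The non-reference $q_f$ form a basis of $V$. This basis and $h_0,\dots,h_{K-1}$ are together algebraically independent over $F_0$.*

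*(c) The non-reference vectors $a_f$ are linearly independent, and $|c_f|=\gamma_f\prod_e|b_e|^{a_{fe}}$ with $\gamma_f\in G_0$.*

*Proof.* Consider the field generated over $F_0$ by the $[b_e]$, $e\in E_H$, and the $h_x$, $x\in H$. Some $d$ coordinates of $h$ are algebraically independent over $F$, so this field has transcendence degree at least $|E_H|+d$.

Because $u_j\in F_0\setminus\{0\}$, the same field is generated by the $p_e$ and the $h_x$. Therefore

$$|E_H|+d\le\dim_{\mathbb Q}\operatorname{span}(p_e)+|H|.$$

Using $d=|H|-r$, then (7), and then the $J_H$ relations among the $q_f$, we obtain

$$|E_H|-r\le\dim_{\mathbb Q}\operatorname{span}(p_e)\le\dim_{\mathbb Q}\operatorname{span}(q_f)\le|E'_H|-J_H.\tag{8}$$

This proves the inequality.

For a tight rival, (8) holds with equality throughout, and $r=J'$. The non-reference $q_f$ then form a basis of the common span. Together with the $h_x$, they generate a field whose transcendence degree is at least their number. This proves (b).

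Every row of $[C]$ is a combination of the others, since $H$ contains every level. Deleting any row therefore leaves rank $J'$. Given a nonempty set $S$ of rival factors, delete one row that they enter. They must still enter at least $|S|$ rows, which proves (a).

Equation (7) expresses a spanning set of $V$ in a basis, so the non-reference $a_f$ are linearly independent. Finally, suppose that $\chi$ vanishes on $G_0$ and on every $|b_e|$. By (6) and (b), it vanishes on every $|c_f|$. Thus $|c_f|$ lies in the span of $G_0$ and the $|b_e|$. Applying $\chi_e$ shows that its exponents are the $a_{fe}$. ∎

### A.3 Matching the arrows of a tight rival

Let the rival be tight, with $s$ narrow factors and narrow graph $\mathcal T$. By Lemma 1(a), $\mathcal T$ is a forest and every rival factor is narrow or wide. We call an arrow narrow or wide according to its factor.

**Lemma 2.** *There is an injection $\sigma$ from the wide arrows of the rival into $E$, and a partition of the remaining $2s$ arrows of $E$ into pairs $\{e,e'\}$, with the following properties. Let $\Pi\subset\mathbb Q^E$ be spanned by the vectors $\mathbf 1_e-\mathbf 1_{e'}$ of the pairs.*

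*(a) Let $f,f'$ be arrows of one rival factor. If it is narrow, then $a_f-a_{f'}\in\Pi$. If it is wide, then $a_f-a_{f'}\in\mathbf 1_{\sigma f}-\mathbf 1_{\sigma f'}+\Pi$.*

*(b) The graph with an edge $\{x(e),x(e')\}$ for each pair has the same connected components as $\mathcal T$. For each wide $f$, the levels $x(f)$ and $x(\sigma f)$ lie in one component.*

*Proof.* **Step 1: Unique factorization.** By Lemma 1(b), the basis of $V$ and the $h_x$ generate a polynomial ring over $F_0$. All $p_e$ and $q_f$ are nonzero rational linear forms in the basis variables. Write $\langle p\rangle$ for the line spanned by such a form.

Let $f,f'$ be arrows of one rival factor, and put $\delta=a_f-a_{f'}$. Choose a positive integer $m$ with $m\delta$ integral. Lemma 1(c) gives

$$\left(\frac{q_f}{q_{f'}}\right)^m=\gamma\left(\frac{h_{x(f)}}{h_{x(f')}}\right)^m\prod_e\left(\frac{p_e}{h_{x(e)}}\right)^{m\delta_e}$$

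for some nonzero $\gamma\in F_0$. Comparing the exponents of irreducible polynomials yields

$$\sum_e\delta_e\langle p_e\rangle=\langle q_f\rangle-\langle q_{f'}\rangle,\tag{9}$$

$$\rho(\delta):=\sum_e\delta_e\mathbf 1_{x(e)}=\mathbf 1_{x(f)}-\mathbf 1_{x(f')}.\tag{10}$$

Equation (9) is an equality of formal sums of lines.

**Step 2: Counting lines.** The forms $q_f$ of one factor are its basis variables and minus their sum. The two forms of a narrow factor thus span the same line. The $|E|-2s$ wide forms span distinct lines, which we call wide lines. By (9), each wide line contains some $p_e$.

Let $\ell$ be the number of other lines that contain some $p_e$. The span $V_{\mathrm w}$ of the wide forms has codimension $s$ in $V$, and the $p_e$ span $V$. Hence $\ell\ge s$.

For now, define

$$\Pi=\Big\{\delta\in\mathbb Q^E:\sum_e\delta_e\langle p_e\rangle=0\Big\}.$$

Its dimension is $|E|-(|E|-2s+\ell)=2s-\ell\le s$. By (9), it contains the $s$ independent vectors $a_f$ of the narrow non-reference arrows. These vectors are therefore a basis of $\Pi$, and $\ell=s$. In particular, the $s$ other lines are independent modulo $V_{\mathrm w}$.

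**Step 3: The matching.** Suppose that $p_e$ lies on a wide line. By (7), $a_{fe}=0$ for every narrow $f$, so coordinate $e$ vanishes on $\Pi$. No other $p_{e'}$ lies on this line, since otherwise $\mathbf 1_e-\mathbf 1_{e'}$ would belong to $\Pi$. For wide $f$, we can thus define $\sigma f$ as the unique arrow with $\langle p_{\sigma f}\rangle=\langle q_f\rangle$.

The remaining $2s$ forms $p_e$ occupy the $s$ other lines. Reducing $\sum_ep_e=0$ modulo $V_{\mathrm w}$ shows that the forms on each of these lines sum to zero. Each line therefore contains at least two forms, and hence exactly two. These are the pairs. The space $\Pi$ is the one in the statement, and (a) follows from (9).

**Step 4: Components.** By (10), $\rho(\Pi)$ is spanned by the vectors $\mathbf 1_x-\mathbf 1_{x'}$ of the edges of $\mathcal T$. It is also spanned by the vectors $\mathbf 1_{x(e)}-\mathbf 1_{x(e')}$ of the pairs. For any graph, this span consists of the vectors that sum to zero on each component. The two graphs thus have the same components.

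Let $f$ be wide, and let $T$ be the component containing $x(f)$. The factor of $f$ has an arrow $f'$ with $x(f')\notin T$. Otherwise, it and the $|T|-1$ narrow factors in $T$ would violate surplus. Apply $\rho$ to (a), use (10), and sum the coordinates in $T$. This gives

$$1=\mathbb I\{x(\sigma f)\in T\}-\mathbb I\{x(\sigma f')\in T\},$$

so $x(\sigma f)\in T$. ∎

So far we have used only high even cumulants. We now return to all orders. Since $\mathcal T$ is a forest, we can multiply each outcome by a nonzero constant, in both models, so that each narrow column of $C$ has two equal nonzero entries. We call these *balanced units*.

**Lemma 3.** *In balanced units, and after rescaling the rival factors, the following hold.*

*(a) The map $\sigma$ sends all arrows of a wide rival factor to arrows of a single true factor. For each wide $f$, we have $c_f=b_{\sigma f}$, and the distance in $\mathcal T$ between $x(f)$ and $x(\sigma f)$ is even.*

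*(b) Each pair $\{e,e'\}$ satisfies $j(e)=j(e')$ and $b_e=b_{e'}$.*

*(c) $C^{\circ n}$ has full column rank for every $n\ge2$.*

*Proof.* We begin in the original units and fix $n\ge2$. By Lemma 1(c), a common power of the non-reference $c_f$ consists of monomials in the $b_e$, with coefficients in $k_0$ and independent exponent vectors. These $c_f$ are therefore algebraically independent over $k_0$.

After any row is deleted, surplus and Hall's theorem provide a matching of all rival factors to distinct remaining levels. The corresponding minor of $C^{\circ n}$ is nonzero, because distinct matchings contribute distinct monomials in the non-reference entries. This proves (c). It also shows that each row is a combination of the others. Hence there is a real vector $\omega$, with no zero entry, such that $\omega^\top C^{\circ n}=0$. Set

$$\bar p_e=\omega_{x(e)}\,\kappa_n(b_eU_{j(e)}),\qquad \bar q_f=\omega_{x(f)}\,\kappa_n(c_fU'_{j(f)}).$$

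Let $D_e$ be a derivation of $\mathbb R$ that vanishes on $k_0$, sends $b_e$ to $b_e$, and sends the other true loadings to zero. Then $D_e\boldsymbol\kappa_n=0$, and Lemma 1(c) gives $D_ec_f=a_{fe}c_f$. Apply $D_e$ to (4) and multiply by $\omega^\top/n$. The term containing $D_e\boldsymbol\kappa'_n$ vanishes, leaving

$$\bar p_e=\sum_fa_{fe}\,\bar q_f.$$

The $\bar q_f$ sum to zero over each factor. By Lemma 2(a), the vector $\bar p$ therefore differs from $\sum_{f\text{ wide}}\bar q_f\mathbf 1_{\sigma f}$ by an element of the real span of $\Pi$. In other words,

$$\bar p_{\sigma f}=\bar q_f\ \text{ for wide }f,\qquad \bar p_e+\bar p_{e'}=0\ \text{ for pairs}.\tag{11}$$

Now pass to balanced units. When $Y_x$ is multiplied by $\lambda$, divide $\omega_x$ by $\lambda^n$. This preserves both (11) and $\omega^\top C^{\circ n}=0$. Along each edge $\{x,x'\}$ of $\mathcal T$, we now have $\omega_x=-\omega_{x'}$. By Lemma 2(b), equation (11) becomes

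$$\kappa_n(b_{\sigma f}U_{j(\sigma f)})=(-1)^{\operatorname{dist}(x(f),x(\sigma f))}\,\kappa_n(c_fU'_{j(f)}),$$

$$\kappa_n(b_eU_{j(e)})=(-1)^{1+\operatorname{dist}(x(e),x(e'))}\,\kappa_n(b_{e'}U_{j(e')}).$$

The signs do not depend on $n$. At $n=2$ the cumulants are variances and the left sides are positive, so both signs are $+1$. Consequently,

$$U'_{j(f)}\overset d=\frac{b_{\sigma f}}{c_f}\,U_{j(\sigma f)},\qquad b_eU_{j(e)}\overset d=b_{e'}U_{j(e')}.$$

Under Assumption 2, a relation $\alpha U_i\overset d=\beta U_j$ with nonzero coefficients forces $i=j$ and $\alpha=\beta$. This proves (b). It also shows that $j(\sigma f)$ and $b_{\sigma f}/c_f$ are constant over the arrows of a wide rival factor. Rescaling that factor proves (a). ∎

Thus a tight rival partitions $E$ into $J'$ *blocks*: the $s$ pairs and the images of the wide factors. Each block lies within the arrows of one true factor. Hence $J'\ge J$. If $J'=J$, the blocks are exactly the arrow sets of the true factors.

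### A.4 Proofs of the positive results

**Proof of Theorem 2(i) and (ii).** Take a rival on $M$. Since $E'_H\subseteq E_H$, Lemma 1 gives $E'_H=E_H$ and $J_H=r$. Let $S$ be the set of factors $j$ with $A_j\cap H=\emptyset$. Because $|H|-r=d\ge K-J$,

$$|S|=J-r\ge K-|H|\ge|A(S)|.$$

Surplus forces $S=\emptyset$, and then $|H|=K$. The rival is therefore tight, with $E'=E$ and $J'=J$. Its narrow graph is that of $M$.

The pairs are now the arrow sets of the true narrow factors. By Lemma 3(b), balanced units also equalize the entries of each narrow column of $B$. Units with this property are unique up to one constant per component of the forest, and those constants do not affect Lemma 3. We may thus use the same units for all rivals.

After rescaling the rival factors, the narrow columns of $C$ equal those of $B$, and $c_f=b_{\sigma f}$ on wide arrows. So $\sigma$ determines $C$. Equation (4) and Lemma 3(c) then determine all cumulants of the rival factors, and hence their distributions. There are at most $|E|!$ choices of $\sigma$, which proves (i).

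On the arrows of a wide factor $k$, the map $\sigma$ induces a bijection $\tau:A_k\to A_j$ with $\tau(x)\sim x$. If there is no twist, each such bijection fixes every level. Then $C$ is a column permutation of $B$. By (4) and full column rank, the factor distributions agree under the same permutation. This proves (ii). ∎

**Proof of Theorem 3.** By surplus, Hall's theorem, and genericity, $B^{\circ n}$ retains full column rank after any row is deleted. Its column space therefore contains no coordinate vector, so the true model is nowhere saturated.

Take a nowhere saturated rival. If $x\notin H$, then $\mathbf 1_x$ lies in the column space of $[C]$ over $F$. It then lies in the column space of $C^{\circ n}$ for all large even $n$, a contradiction. Thus $H$ contains every level, and Lemma 1 gives (i). If equality holds, the rival is tight, and the partition into blocks gives (ii).

Suppose also that $J'=J$. The pairs are then the arrow sets of the true narrow factors. By Lemma 2(b), the two narrow graphs have the same components. Each component has at most two vertices, so the two forests coincide, and an even distance must be zero. Lemma 3 now shows that $C$ equals $B$ up to column scaling and permutation. Equation (4) identifies the factor distributions, which proves (iii). ∎

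**Proof of Theorem 4.** Give the factor distributions the weak topology. The exponential moment bound makes $\Theta$ compact and makes each $m_{x,n}$ continuous. It also gives $|m_{x,n}(\theta)|\le L^nn!$ for a constant $L$. Hence (3) converges uniformly and has a measurable minimizer.

Let $D$ be the criterion (3) with population moments in place of sample moments. Since

$$\mathbb E\,|\widehat m_{x,n}-m_{x,n}(\theta^0)|\le N^{-1/2}L^n\sqrt{(2n)!}\le N^{-1/2}(2L)^nn!,$$

we have $\mathbb E\,\widehat D(\theta^0)\le Ke^{2L}N^{-1/2}$. The triangle inequality gives

$$D(\widehat\theta)\le2\widehat D(\theta^0)=O_{\mathbb P}(N^{-1/2}).\tag{12}$$

By Theorem 2(ii), the continuous function $D$ vanishes only at signed permutations of $\theta^0$. By compactness, $\widehat\theta\to\theta^0$ in probability after relabeling. The fitted joint distribution then converges weakly in probability, which proves (iii).

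For the rates, fix $\boldsymbol\kappa_2=(1,\dots,1)^\top$ and consider the polynomial map

$$\Psi_m(B,\boldsymbol\kappa_3,\dots,\boldsymbol\kappa_m)=(B^{\circ n}\boldsymbol\kappa_n)_{2\le n\le m}.$$

We claim that its derivative at the truth is injective for all large $m$. Write a variation of the loadings as $\dot b_e=\beta_eb_e$. A vector in the kernel satisfies

$$n\sum_e\beta_e\,b_e^n\,\kappa_n(U_{j(e)})\,\mathbf 1_{x(e)}+B^{\circ n}\dot{\boldsymbol\kappa}_n=0\tag{13}$$

for $2\le n\le m$, with $\dot{\boldsymbol\kappa}_2=0$.

The spaces of $\beta$ for which these equations are solvable decrease with $m$, so they eventually stabilize. For large $m$, any such $\beta$ therefore admits a solution of (13) at every order $n$. Divide by $n$, restrict to even orders, and apply $\Phi$. Regard the true model as its own tight rival, so that $q_e=p_e$. Multiplying by $h^\top$ gives $\sum_e\beta_eq_e=0$.

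By Lemma 1(b), the non-reference $q_e$ are linearly independent over $\mathbb R\subset F_0$. Hence $\beta_e$ has a common value $\beta_j$ on the arrows of factor $j$. At $n=2$, equation (13) reads $B^{\circ2}(\beta_j)_j=0$, so $\beta=0$. Full column rank then gives $\dot{\boldsymbol\kappa}_n=0$ for every $n$. This proves the claim.

Thus $\Psi_m$ has a Lipschitz inverse on the image of a neighborhood of the truth. By (12), each fitted marginal cumulant, including the mean, has error $O_{\mathbb P}(N^{-1/2})$. Together with consistency, this gives the same rate for $\boldsymbol\mu$, $B$, and each $\boldsymbol\kappa_n$. Every joint moment of $\boldsymbol Y$ is a polynomial in finitely many of these quantities. This proves (i) and (ii). ∎

### A.5 Proofs of the negative results

Call a centered infinitely divisible distribution *tempered* if it has no Gaussian part and its Lévy density $\nu$ satisfies

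$$\varepsilon e^{-|y|/\varepsilon}\le y^2\nu(y)\le\varepsilon^{-1}e^{-\varepsilon|y|}\qquad(y\ne0)$$

for some $\varepsilon\in(0,1)$. Such a distribution is determined by $\nu$, and Lévy densities add under convolution. The class is closed under convolution and nonzero scaling.

Centered NIG distributions are tempered. Their Lévy densities are positive multiples of $|y|^{-1}e^{\beta y}K_1(\alpha|y|)$ with $\alpha>|\beta|$ (Barndorff-Nielsen, 1997). The Bessel function satisfies $K_1(y)\sim1/y$ at zero and $K_1(y)\sim\sqrt{\pi/(2y)}\,e^{-y}$ at infinity.

If $Z$ and $Z'$ are tempered with a common $\varepsilon$, then

$$\nu_{tZ}(y)=|t|^{-1}\nu_Z(y/t)\le|t|\,\varepsilon^{-2}\,\nu_{Z'}(y)\qquad(0<|t|\le\varepsilon^2).\tag{14}$$

So, for small $t$, subtracting $\nu_{tZ}$ from $\nu_{Z'}$ leaves a Lévy density.

**Proof of Theorem 1.** Choose a minimal nonempty $S$ with $|A(S)|\le|S|$. Minimality and the nonemptiness of the $A_j$ give $|A(S)|=|S|$. Hall's theorem then gives a bijection $\pi:S\to A(S)$ with $\pi(j)\in A_j$.

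For $j\in S$, let $U'_j$ have the distribution of $Y_{\pi(j)}-\mu_{\pi(j)}$, and set $Y'_{\pi(j)}=\mu_{\pi(j)}+U'_j$. Leave the other factors and levels unchanged. Those levels involve no factor in $S$, so this is a rival on $M$.

In the rival, each outcome indexed by $A(S)$ is independent of all the others. In the true model, it shares a non-Gaussian factor with another outcome, and the two are dependent by Darmois–Skitovich. The joint distributions differ.

Now let the factors be NIG. We choose a factor $k$, a level $x\in A_k\cap A(S)$, and a level $x'\ne x$ with $c_{x'k}\ne0$, as follows.

- If $|S|\ge2$, take any $k\in S$, set $x'=\pi(k)$, and take $x\in A_k\setminus\{x'\}$. This set is nonempty by minimality.
- If $|S|=1$, let $x$ be the level in $A(S)$, and let $k$ be a factor that it shares with another level $x'$.

Give $U'_k$ a small loading $t$ at level $x$. Subtract $\nu_{tU'_k}$ from the Lévy density of $U'_{\pi^{-1}(x)}$, which enters only that level. By (14), this is again a rival. It has

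$$\operatorname{Cov}(Y'_x,Y'_{x'})=t\,c_{x'k}\operatorname{Var}(U'_k),$$

so different values of $t$ give different joint distributions. ∎

**Proof of Theorem 2(iii).** Let $\tau:A_k\to A_j$ be a twist, and take $B$ with nonzero entries on $E$. Rescale the outcomes and the narrow factors so that each narrow column has the form $\mathbf 1_x+\mathbf 1_{x'}$. Whenever $x\sim x'$, the vector $\mathbf 1_x-\mathbf 1_{x'}$ is the alternating sum of the narrow columns along the path from $x$ to $x'$.

Set $U'_k\overset d=U_j$ and $c_{xk}=b_{\tau(x)j}$ for $x\in A_k$. If $k\ne j$, also set $U'_j\overset d=U_k$ and $c_{\tau(x)j}=b_{xk}$. Keep all other columns, and the distributions of all other wide factors.

These changes move finitely many terms $b_eU_{j(e)}$ between levels related by $\sim$. Each move changes the vector of marginal Lévy densities by $(\mathbf 1_x-\mathbf 1_{x'})\nu$, where $\nu$ is the Lévy density of the moved term. We cancel it by alternately subtracting and adding $\nu$ in the narrow factors along the path.

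Restrict the original narrow loadings to a compact box that avoids zero. By (14), all the modified densities are positive when the wide loadings are small enough. We thus have a rival for every $B$ in a nonempty open set. By removing a closed null set, we may also assume that $B$ has full column rank and that the rescaled entries of column $j$ on $A_j$ are distinct.

Column $k$ of $C$ then differs from column $j$ of $B$ by a nonzero combination of narrow columns. Every column of $C$ lies in the column space of $B$. Hence $C=BT$, where $T_{jk}=1$ and $T_{ik}\ne0$ for some narrow $i$.

If the joint distributions agreed, we would have $T\boldsymbol U'\overset d=\boldsymbol U$. Coordinates $i$ and $j$ of $T\boldsymbol U'$ would be independent, although both contain the non-Gaussian variable $U'_k$. This contradicts Darmois–Skitovich. ∎

**Proof of Corollary 1.** Let every $A_j$ contain all levels. Every model with at most $J$ factors is a model on this structure, after adding zero columns.

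The structure has surplus exactly when $K\ge J+1$. It then has no twist, since it has no narrow factor if $K\ge3$ and no wide factor if $K=2$. Under Assumption 2, the claim follows from Theorems 1 and 2(ii).

Suppose that Assumption 2 fails. If $U_j$ is symmetric, change the sign of $b_{0j}$. Otherwise, $U_i\overset d=\epsilon U_j$ for some $i\ne j$ and $\epsilon\in\{-1,1\}$, and we replace $(b_{0i},b_{0j})$ by $(\epsilon b_{0j},\epsilon b_{0i})$. Either operation preserves every marginal and changes $\operatorname{Cov}(Y_0,Y_1)$ by a nonzero polynomial in $B$. Identification therefore fails for almost every $B$. ∎
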